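# Randomized confidence limits with minimax coverage error for Markov chains, without Cramér's condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regenerative block-bootstrap is known to be second order accurate for atomic Markov chains under Cramér's condition, which no countable chain satisfies. We show that the conclusion can fail too: for an integer-valued functional with irrational mean and unbounded, square-integrable blocks, the bootstrap error is at least of order $n^{-1/2}$.

We then construct randomized confidence limits for a stationary mean that need no smoothness condition. The asymptotic variance is assumed positive throughout. For an aperiodic positive Harris chain with a one-step minorization and block moments of order $s>2$ (order $s-1$ for the initial delay), the coverage error is $O(n^{-(s-2)/2})$. It is $O(e^{-c\sqrt n})$ for bounded functionals of geometrically ergodic chains whose initial law is forgotten geometrically fast. The polynomial bound also holds uniformly over classes of stationary absolutely regular sequences defined by a moment and a mixing rate. Over these classes no limit with root-$n$ precision has a better rate, even on countable chains.

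The limits agree to first order with the normal ones. They use neither $s$, nor an atom or a small set, nor an estimate of the transition kernel.

*Keywords: Markov chain, Regenerative processes, Coverage error, Stein's equation, Block jackknife.*

## 1 Introduction

### 1.1 Higher order accuracy for dependent data

A main purpose of resampling is to produce confidence limits whose true level is close to the nominal one. For dependent data, the moving-block bootstrap approximates the law of the studentized mean up to about $n^{-3/4}$, under exponential mixing (Götze & Künsch (1996)). The Markov bootstrap of Horowitz (2003) comes close to $n^{-1}$ for one-sided probabilities and to $n^{-3/2}$ for symmetric ones, when the transition density is smooth.

Building on Athreya & Fuh (1989) and Datta & McCormick (1993), Bertail & Clémençon (2006) introduced the *regenerative block-bootstrap* (RBB). For a chain with a known atom, it attains the i.i.d. rate $O_P(n^{-1})$ under polynomial block moments. (We refer to their preprint version, where the studentized result uses $8+\varepsilon$ moments and carries a factor $\log n$.) They extended the method to general Harris chains by estimating the transition density; see Choi & Ciołek (2025) for a recent development. For studentized means of weakly dependent data, Edgeworth expansions are given in Lahiri (2010), and Berry-Esseen bounds of order $n^{-1/2}$ in Jirak (2025) and Cai, Lu & Zhang (2026).

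Three questions arise from this work.

- Countable chains are the natural domain of the RBB, but they never satisfy Cramér's condition. What accuracy can be obtained for them?
- Is an atom, or a smooth transition density, needed for high accuracy?
- Is the i.i.d. bootstrap rate the right target? What is the best coverage error that given moment and mixing conditions allow?

We show that the RBB need not be second order correct on a countable space (Theorem 3.1). We then give a single procedure whose coverage error is $O(n^{-(s-2)/2})$ under block moments of any order $s>2$, or under corresponding mixing conditions (Theorem 4.1). Over the mixing classes this rate is minimax (Theorem 4.2). For an aperiodic atomic chain started at its atom, with positive asymptotic variance, four block moments thus give $O(n^{-1})$ and eight give $O(n^{-3})$. Moments of all orders give an error smaller than every power of $n$.

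As far as we know, neither this minimax rate nor accuracy beyond every power was previously available for dependent data in a nonparametric model. Our positive results concern coverage probabilities. We do not claim to estimate a sampling distribution at these rates.

### 1.2 Calibration through unbiased estimators of zero

We use no Edgeworth expansion. If $\xi_1,\dots,\xi_m$ are independent and centered, and $H_j$ is a bounded function of the variables other than $\xi_j$, then
$$\alpha+\sum_j \xi_jH_j$$
has expectation exactly $\alpha$. When it lies in $[0,1]$, it can serve as the rejection probability of a test. We build the $H_j$ from Stein's equation, so that this quantity is close to a smoothed $t$-test. The approximation need only be good enough to preserve monotonicity, because its error does not enter the level. What remains is the probability of a gross failure, such as one regeneration block contributing a sum of order $\sqrt n$. That probability is of order $n^{1-s/2}$.

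The ingredients have a history. Unbiased estimators of zero of the above form appear in Hoeffding (1977). Wijsman (1958) built similar tests in exponential families from differential operators. The equation is due to Stein (1972), and deleting a neighborhood is standard in his method (Chen & Shao (2004)) and in the block jackknife (Künsch (1989)). Randomized limits for discrete data go back to Stevens (1950).

For independent data, bootstrap iteration gives any fixed order of accuracy under Cramér's condition and enough moments (Hall & Martin (1988)). Hall & Jing (1995) study uniform coverage bounds, and Romano & Wolf (2000) give efficient conservative intervals for bounded variables. Our lower bound quantifies the argument of Bahadur & Savage (1956). Theorem 3.1 is a Markov counterpart of the lattice effect found by Singh (1981); see also Datta & McCormick (1995).

### 1.3 Outline

Section 2 fixes notation and states the known results we use. Section 3 treats the RBB for countable chains. Section 4 describes the new limits and states the upper and lower bounds. Examples are in section 5 and proofs in section 6.

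## 2 Theoretical background

### 2.1 Notation and regeneration blocks

Let $X$ be an aperiodic positive Harris chain on a countably generated space, with kernel $\Pi$, invariant law $\mu$ and initial law $\nu$. We observe $X_1,\dots,X_n$ and wish to estimate $\mu(f)$. Put
$$\bar f=f-\mu(f),\qquad \Sigma_k=\sum_{i=1}^k\bar f(X_i).$$
Write $\|\cdot\|$ for the total variation distance (supremum over events), and $\beta(k)$ for the absolute regularity coefficients of the stationary chain. The same notation is used for a stationary non-Markov sequence with marginal law $\mu$.

Suppose that $A$ is an accessible atom, with hitting time $\tau_A$. The pieces of path $\mathcal B_1,\mathcal B_2,\dots$ between consecutive visits to $A$ are i.i.d. Let $l(\mathcal B_j)$ be the length of a block and $f(\mathcal B_j)$ the sum of $f$ over it. Then $E\bar f(\mathcal B_1)=0$. Under second block moments, $\Sigma_k/\sqrt k$ is asymptotically normal with variance
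$$\sigma_f^2=E\bar f(\mathcal B_1)^2/E_A\tau_A$$
(Meyn & Tweedie (1996), Theorem 17.2.2).

If $X$ only satisfies a one-step minorization on an accessible set, $A$ denotes the atom of the split chain of Nummelin (1978). In that case the blocks appear only in assumptions and proofs. Under mixing assumptions, $\sigma_f^2$ denotes the sum of all autocovariances.

Finally, $Z$ is standard normal, with distribution function $\Phi$ and density $\phi$, and $\langle t\rangle=(1+t^2)^{1/2}$.

### 2.2 Known inequalities

**(T1)** (Fuk & Nagaev (1971), with Etemadi's maximal inequality.) For $r\ge1$ there are $c_r,C_r>0$ such that, for independent centered $Y_i$ and $x>0$,
$$P\Big(\max_{j\le k}\Big|\sum_{i\le j}Y_i\Big|>x\Big)\le C_r\sum_{i\le k}P(|Y_i|>c_rx)+C_r\Big(x^{-2}\sum_{i\le k}EY_i^2\Big)^r .$$

**(T2)** (Rio (2017), Theorem 6.2 and its polynomial case.) Let $X$ be stationary, with $\|f(X_0)\|_p\le M$ for some $2<p\le\infty$, and $\beta(k)\le Mk^{-a}$ for some $a>1$. For $r\ge1$ and $x>0$,
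$$P(|\Sigma_k|>x)\le Ckx^{-(a+1)p/(a+p)}+C\Big(x^{-2}\sum_{i,j\le k}|\mathrm{cov}(f(X_i),f(X_j))|\Big)^r,$$
where $C=C(r,a,p,M)$. The first exponent is $-(a+1)$ if $p=\infty$.

**(T3)** (Berbee (1979).) Let $Y_1,\dots,Y_k$ be real functions of successive stretches of a stationary sequence, separated by at least $\ell$ steps. On an extended space there are independent $Y_i^*$, distributed as the $Y_i$, with $P(Y_i^*\ne Y_i)\le\beta(\ell)$.

**(T4)** (Renewal coupling; Lindvall (1992), Chapter II.) If $s>2$, $E_A\tau_A^s<\infty$ and $E_\nu\tau_A^{s-1}<\infty$, then $\beta(k)+\|\nu\Pi^k-\mu\|=O(k^{1-s})$.

**(T5)** A geometrically ergodic chain has exponentially decreasing $\beta(k)$ (Nummelin & Tuominen (1982)). For bounded $f$, it satisfies $P_\mu(|\Sigma_k|>x)\le2e^{-cx^2/k}$ for some $c>0$ (Dedecker & Gouëzel (2015)).

## 3 The regenerative block-bootstrap on a countable space

Let $n_A$ be the total length of the complete blocks observed. Let $\mu_n(f)$ be the mean of $f$ over them, and
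$$\sigma_n^2(f)=n_A^{-1}\sum_j\{f(\mathcal B_j)-\mu_n(f)l(\mathcal B_j)\}^2 .$$
The RBB estimates the law of the root $n_A^{1/2}(\mu_n(f)-\mu(f))/\sigma_n(f)$. It samples the observed blocks with replacement until their total length exceeds $n$, and drops the last one. It then recomputes the root with $\mu_n(f)$ as the true value. We set $0/0=0$, and take the root to be zero when there is no complete block. Let $\Delta_n$ be the Kolmogorov distance between the true law and the RBB law.

Theorem 3.1 of Bertail & Clémençon assumes that $\limsup_{|t|\to\infty}|Ee^{it\bar f(\mathcal B_1)}|<1$. On a countable space $\bar f(\mathcal B_1)$ is discrete, so its characteristic function is almost periodic and this upper limit equals one. The next result shows that the assumption cannot be dropped.

**Theorem 3.1** *Let $X$ have an accessible atom, with $E_\nu\tau_A<\infty$ and $E_A(\sum_{i=1}^{\tau_A}(1+|f(X_i)|))^2<\infty$. Suppose that the block length is unbounded, $f$ is integer-valued and $\mu(f)$ is irrational. Then*
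$$\lim_{c\downarrow0}\ \liminf_{n\to\infty}P_\nu(\Delta_n>cn^{-1/2})=1 .$$

## 4 Calibrated confidence limits for positive recurrent chains

### 4.1 Smoothed tests and Stein's equation

Fix a level $\alpha\in(0,1)$ and put $z_\alpha=\Phi^{-1}(1-\alpha)$. Define
$$G(t)=\frac{\kappa\,(t+\langle t\rangle)}{1+\kappa\,(t+\langle t\rangle)},$$
where $\kappa=\kappa(\alpha)>0$ is the unique solution of $EG(Z)=\alpha$. This is a distribution function, with density $G'=G(1-G)/\langle t\rangle\asymp\langle t\rangle^{-2}$. For $0<\eta\le1$, set
$$g_\eta(t)=(1-\eta)\,\Phi\Big(\frac{t-z_\alpha\sqrt{1+\eta^2}}{\eta}\Big)+\eta\,G(t),\qquad h_\eta(t)=\frac1{\phi(t)}\int_t^\infty(g_\eta(u)-\alpha)\phi(u)\,du .$$
Then $Eg_\eta(Z)=\alpha$ for every $\eta$, and
$$t\,h_\eta(t)-h_\eta'(t)=g_\eta(t)-\alpha. \tag{1}$$

### 4.2 The algorithm

Fix any $\gamma\in(0,1)$, for instance $\gamma=1/2$, and let $n\ge49$. There are five steps.

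1. Put $\ell=\lfloor\sqrt n\rfloor$, $m=\lfloor n/\ell\rfloor-1$ and $N=m\ell$. Cut the last $N$ observations into $m$ batches of length $\ell$. Let $S_1,\dots,S_m$ be the sums of $f$ over the batches, $\bar S$ their average, and $\hat\mu=\bar S/\ell$. Read indices modulo $m$ and put $I_j=\{j-1,j,j+1\}$.

2. Compute
$$V^2=\frac m{m-3}\sum_{j=1}^m\sum_{i\in I_j}(S_j-\bar S)(S_i-\bar S),\qquad R=\max_jS_j-\min_jS_j,\qquad \eta=\min\{1,(R/V)^\gamma\}.$$

3. For each $j$, replace the three sums $S_i$, $i\in I_j$, by the average of the other $m-3$. Repeat step 2 to obtain $V_j,R_j,\eta_j$.

4. With
$$e_j=\frac{S_j-\bar S}{V},\qquad d_j=\frac m{m-3}\sum_{i\in I_j}e_i,\qquad \lambda_j=\frac V{V_j},$$
form
$$F_\alpha(t)=\alpha+\sum_{j=1}^m\Big(e_j+\frac tm\Big)\lambda_j\,h_{\eta_j}\big(\lambda_j(t-d_j)\big). \tag{2}$$

5. Draw an independent uniform variable $U$, the same for all levels. If $V^2$ and all the $V_j^2$ are positive and $F_\alpha$ is a distribution function, put
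$$Z_\alpha^*=F_\alpha^{-1}(U),\qquad L_\alpha=\hat\mu-Z_\alpha^*\,V/N .$$
Otherwise put $L_\alpha=\hat\mu-z_\alpha\max(V^2,0)^{1/2}/N$.

Thus $L_\alpha$ is a batch means lower confidence limit with a random critical value.

### 4.3 Accuracy of the limits

#### 4.3.1 Assumptions

Let $s>2$. We consider three alternative hypotheses.

$\mathcal H_1(s)$: $X$ is an aperiodic positive Harris chain with an atom or a one-step minorization, $\sigma_f^2>0$, and
$$E_A\Big(\sum_{i=1}^{\tau_A}(1+|f(X_i)|)\Big)^s<\infty,\qquad E_\nu\tau_A^{s-1}<\infty .$$

$\mathcal H_2(s,p,M)$, where $s<p\le\infty$: $X$ is a stationary sequence, not necessarily Markov, with $\|f(X_0)\|_p\le M$, $\sigma_f^2\ge1/M$ and
$$\beta(k)\le Mk^{-a},\qquad a=\frac{p(s-1)}{p-s}\quad(a=s-1\text{ if }p=\infty).$$

$\mathcal H_3$: $X$ is a geometrically ergodic chain, $f$ is bounded, $\sigma_f^2>0$, and $\|\nu\Pi^k-\mu\|$ decreases exponentially.

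#### 4.3.2 Main theorem

**Theorem 4.1** *Under $\mathcal H_1(s)$ or $\mathcal H_2(s,p,M)$, there is a constant $C$ such that*
$$|P(\mu(f)<L_\alpha)-\alpha|\le C\,n^{-(s-2)/2}$$
*and, if $\alpha<1/2$,*
$$|P(L_\alpha\le\mu(f)\le L_{1-\alpha})-(1-2\alpha)|\le C\,n^{-(s-2)/2}.$$
*Under $\mathcal H_2$, the constant depends only on $(\alpha,\gamma,s,p,M)$. Under $\mathcal H_3$, both errors are $O(e^{-c\sqrt n})$ for some $c>0$. In all three cases,*
$$L_\alpha=\frac1n\sum_{i=1}^nf(X_i)-\frac{z_\alpha\sigma_f}{\sqrt n}+o_P(n^{-1/2}). \tag{3}$$

**Remark 4.1** There is a cost at second order. The proof gives $Z^*_\alpha-z_\alpha=O_P((R/V)^\gamma)$, and under $\mathcal H_3$ we have $R/V=O_P(n^{-1/4}\sqrt{\log n})$ by (T5). The results are asymptotic, and we make no claim about moderate samples. The law of $Z_\alpha^*$ has a heavy-tailed component of small weight. Clipping $Z_\alpha^*$ at $\pm3\sqrt m$ leaves the theorem unchanged (see section 6.5).

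**Remark 4.2** For a fixed process satisfying $\mathcal H_1$ or $\mathcal H_2$, external randomness can be avoided by von Neumann's device. Set aside the first $(2J+1)\ell$ observations, with $J=\lceil\log^2n\rceil$, and reduce $m$ accordingly. Compare $f(X_{(2i-1)\ell})$ with $f(X_{2i\ell})$ for $i\le J$. Use the untied comparisons as the binary digits of $U$, followed by a one.

Up to $O(J\ell^{1-s})$ in total variation, these digits are fair, independent, and independent of the batches. There are at least $cJ$ of them except with probability $e^{-cJ}$. Since the coverage events are intervals in $U$, the polynomial rates are preserved.

### 4.4 Optimality

Exact coverage is trivially achieved by a limit equal to $\pm\infty$ at random, so a lower bound must require some precision. It is enough to require it at one point.

Take the countable space $E=\{-1,1\}\cup\{(K,i):1\le i\le K\}$, with $f(\pm1)=\pm1$ and $f(K,i)=K^{a/p}$. Let $P_0$ be the law of i.i.d. symmetric signs.

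**Theorem 4.2** *Let $2<s<p\le\infty$, $M\ge2$ and $b>0$. There is $c>0$ such that the following holds for all large $n$. Every possibly randomized statistic $L$ of $X_1,\dots,X_n$ with $P_0(|L|\le b/\sqrt n)\ge1/2$ satisfies*
$$\sup_P|P(\mu(f)<L)-\alpha|\ge c\,n^{-(s-2)/2}.$$
*The supremum is over the stationary atomic chains on $E$ that satisfy $\mathcal H_2(s,p,M)$ and whose block moment in $\mathcal H_1(s)$ is at most $2^{s+1}$.*

By (3), $L_\alpha$ meets the precision requirement for large $b$. The minimax coverage error over $\mathcal H_2(s,p,M)$ among such limits is therefore of exact order $n^{-(s-2)/2}$. One procedure attains it for all $(s,p,M)$ with $M\ge2$. Knowing that the process is a countable Markov chain does not improve the order.

## 5 Illustrative examples

### 5.1 Example 1: a discrete queue

Let $X_{i+1}=(X_i+\zeta_{i+1})_+$, started at a fixed nonnegative integer. The $\zeta_i$ are independent, equal to $1$ with probability $q\in(0,1/2)$ and to $-1$ otherwise.

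The return time to $0$ is unbounded and has an exponential moment. The sum of the queue lengths over a block is at most $\tau_A^2$. Hence $f(x)=x$ satisfies $\mathcal H_1(s)$ for every $s$, with $\mu(f)=q/(1-2q)$.

For irrational $q$, the Kolmogorov error of the RBB is at least of order $n^{-1/2}$. For every $q$, the coverage error of $L_\alpha$ is smaller than every power of $n$. For the probability of an empty queue it is $O(e^{-c\sqrt n})$.

### 5.2 Example 2: nonlinear autoregressions and quantiles

Consider a stationary, geometrically ergodic nonlinear autoregression with $E|X_0|^p<\infty$ for some $p>2$. Assume that the relevant asymptotic variances are positive. For the mean, the coverage error is $O(n^{-(s-2)/2})$ for every $2<s<p$, and no small set has to be selected.

Now let $\theta_0$ satisfy $\mu((-\infty,\theta_0])=u$, and run the algorithm with $f_\theta=I\{\cdot\le\theta\}$. The set $\{\theta:L_\alpha(f_\theta)\le u\le L_{1-\alpha}(f_\theta)\}$ contains $\theta_0$ with probability $1-2\alpha+O(e^{-c\sqrt n})$.

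## 6 Proofs

The positive constants $c$ and $C$ may change from line to line. In sections 6.2 and 6.3 they depend only on the levels considered and on $\gamma$.

### 6.1 Proof of Theorem 3.1

Since $\mu_n(f)$ is rational, the true root vanishes only when there is no complete block. This has probability $O(1/n)$. It therefore suffices to bound from below the mass of the RBB law at zero.

Let $k$ be the number of complete blocks, $Y_j=(f(\mathcal B_j),l(\mathcal B_j))\in\mathbb Z^2$, and $y=\sum_{j\le k}Y_j$. The bootstrap root vanishes if a partial sum of the resampled vectors equals $y$ and the next block is longer than $n-n_A$. Its mass at zero is thus at least
$$u_k\,P^*(l(\mathcal B_1^*)>n-n_A),\qquad u_k=\sum_{i\ge1}P^*(Y_1^*+\dots+Y_i^*=y).$$
The sequence $n-n_A$ is tight and the block length is unbounded. By the Glivenko-Cantelli theorem, the second factor is bounded away from zero in probability. Since $k\le n$ and $k\to\infty$, it remains to show that $\liminf_k\sqrt k\,u_k\ge c$ almost surely.

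The support of $Y_1$ generates a group of rank two, because rank one would make $\mu(f)$ rational. Choose a basis identifying this group with $\mathbb Z^2$. Let $\pi_k$ be the conditional probability that a Poisson$(k)$ number of resampled vectors sums to $y$. Poisson$(k)$ probabilities are at most $k^{-1/2}$, so $u_k\ge\sqrt k\,\pi_k$. By Fourier inversion,
$$\pi_k=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}e^{\psi_k(v)}dv,\qquad \psi_k(v)=\sum_{j\le k}(e^{iv\cdot Y_j}-1-iv\cdot Y_j).$$

Almost surely $\max_{j\le k}|Y_j|=o(\sqrt k)$, and so $\psi_k(v/\sqrt k)\to-\frac12E(v\cdot Y_1)^2$ for all $v$. Finitely many support points generate $\mathbb Z^2$, and their empirical frequencies are eventually bounded below. Hence, eventually, $\mathrm{Re}\,\psi_k(v)\le-ck|v|^2$ on the square. By dominated convergence, $k\pi_k$ tends to a positive constant. ∎

### 6.2 The solutions of Stein's equation

Put $w_\eta=(th_\eta)'$ and $D=\eta^{-1}\sqrt{\log(e/\eta)}$. By (1),
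$$w_\eta=g_\eta'+h_\eta''. \tag{4}$$

**Lemma 6.1** *For all $t$ and all $\eta,\eta'\in(0,1]$,*
$$\langle t\rangle|h_\eta|+\langle t\rangle^2(|h_\eta'|+|w_\eta|)\le C,\qquad g_\eta'\ge c\eta\langle t\rangle^{-2}, \tag{5}$$
$$\langle t\rangle|h_\eta-h_{\eta'}|+\langle t\rangle^2(|h'_\eta-h'_{\eta'}|+|w_\eta-w_{\eta'}|)\le C\min\{1,|\log(\eta/\eta')|\}, \tag{6}$$
$$\langle t\rangle(|g_\eta''|+|h_\eta''|+|w_\eta'|)+\langle t\rangle^2|h_\eta'''|\le CD\,g_\eta'. \tag{7}$$

**Proof.** The lower bound in (5) follows from $g_\eta'\ge\eta G'$.

Put $u=(t-z_\alpha\sqrt{1+\eta^2})/\eta$ and $t_0=3|z_\alpha|+1$. Let $q$ be either $g_\eta-\alpha$ or
$$\eta\,\partial_\eta g_\eta=\eta(G-\Phi(u))-(1-\eta)\Big(u+\frac{z_\alpha\eta}{\sqrt{1+\eta^2}}\Big)\phi(u).$$
In both cases $Eq(Z)=0$ and $|q|\le C$. For $|t|\ge t_0$ we have $|u|\ge|t|/(2\eta)$. Hence $|q^{(i)}(t)|\le C\langle t\rangle^{-i-1}$ there, for $1\le i\le3$, uniformly in $\eta$.

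The corresponding solution $h$ of $th-h'=q$ is $h_\eta$ or $\eta\partial_\eta h_\eta$. It has the two forms
$$h(t)=\int_0^\infty q(t+v)e^{-tv-v^2/2}dv=-\int_0^\infty q(t-v)e^{tv-v^2/2}dv.$$
Use the first for $t\ge0$ and the second for $t\le0$, together with
$$\int_0^\infty v^ie^{-|t|v-v^2/2}dv\le C\langle t\rangle^{-i-1}.$$
This gives $|h|\le C/\langle t\rangle$ everywhere. Differentiating under the integral gives $|h^{(i)}|\le C\langle t\rangle^{-i-1}$ for $|t|\ge t_0$ and $i\le3$. In that region $w=(th)'=q'+h''$ is $O(\langle t\rangle^{-2})$, and $w'=O(\langle t\rangle^{-3})$. For $|t|\le t_0$, the functions $h'=th-q$ and $w=h+th'$ are bounded.

The first choice of $q$ now gives (5). The second, integrated over $\log\eta$ and combined with (5), gives (6). Since $\langle t\rangle^{-2}\le CDg_\eta'$, we also have (7) for $|t|\ge t_0$.

Let $|t|\le t_0$, so that $1\le CDg'_\eta$. We have $|g_\eta''|\le(1-\eta)\eta^{-2}|u|\phi(u)+C$. The first term is at most $3Dg_\eta'$ if $|u|\le3\sqrt{\log(e/\eta)}$, and at most $C$ otherwise. Thus $|g_\eta''|\le CDg_\eta'$. The rest of (7) follows from
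$$h_\eta''=w_\eta-g_\eta',\qquad w_\eta'=2h_\eta'+th_\eta'',\qquad h_\eta'''=w_\eta'-g_\eta''.\qquad∎$$

### 6.3 Two deterministic lemmas

The function $F_\alpha$ is unchanged by an increasing affine transformation of the batch sums. In this section we apply steps 2–4 to an arbitrary real vector $(\xi_1,\dots,\xi_m)$, with $m\ge6$. Write
$$W=\sum_j\xi_j,\qquad Q=\sum_j\xi_j^2,\qquad W_j=\frac m{m-3}\sum_{i\notin I_j}\xi_i,\qquad b_j=\sum_{i=j-2}^{j+2}|\xi_i-W/m| .$$
Then
$$\sum_jb_j^2\le25\sum_j(\xi_j-W/m)^2\le25Q,\qquad |W_j-W|\le2b_j,\qquad |V_j^2-V^2|\le Cb_j^2. \tag{8}$$

The first bound is Cauchy-Schwarz. For the others, put $c_j=(m-3)^{-1}\sum_{i\in I_j}(\xi_i-W/m)$, so that $W-W_j=mc_j$. Step 3 adds $c_j$ to every residual $\xi_i-W/m$, and then sets the three residuals in $I_j$ to zero. The first operation changes the double sum in step 2 by $3mc_j^2$. The second changes it by at most $C(b_j+|c_j|)^2$. This proves (8).

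Fix one index where $\xi$ is maximal and one where it is minimal. Call $j$ *exceptional* if $I_j$ contains either of them. There are at most six exceptional indices, and $R_j=R$ for all the others.

**Lemma 6.2** *There is $\delta_0>0$ with the following property. Suppose that $V^2>0$, $\sum_je_j^2\le4$ and $\delta=R/V\le\delta_0$. Then $V_j^2\ge V^2/2$ for all $j$, and $F_\alpha$ is a distribution function with*
$$\tfrac12g_\eta'\le F_\alpha'\le2g_\eta'.$$
*Given $\alpha<\alpha'$, we may choose $\delta_0$ so that also $F_\alpha\le F_{\alpha'}$.*

**Proof.** Put $a_j=b_j/V$. Then $|e_j|\le\delta$, $a_j\le5\delta$, $\sum a_j^2\le100$ and $|d_j|\le2a_j$. By construction,
$$\sum_je_j=0,\qquad\sum_je_jd_j=1. \tag{9}$$
In particular $1/m\le C\delta^2$.

For small $\delta_0$, (8) gives $V_j^2\ge V^2/2$ and $|\lambda_j-1|\le Ca_j^2$. It also gives $|\log(\eta_j/\eta)|\le Ca_j^2$ for nonexceptional $j$. Therefore
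$$\sum_j\min\{1,|\log(\eta_j/\eta)|\}\le C. \tag{10}$$
As $\eta=\delta^\gamma$, the product $\delta D$ tends to zero with $\delta$.

By (1) and (5), $th_{\eta_j}(t)$ tends to $-\alpha$ at $-\infty$ and to $1-\alpha$ at $+\infty$. Hence $F_\alpha(-\infty)=0$ and $F_\alpha(+\infty)=1$.

With $t_j=\lambda_j(t-d_j)$, differentiation of (2) gives
$$F_\alpha'(t)=\sum_j\Big(e_j+\frac{d_j}m\Big)\lambda_j^2h_{\eta_j}'(t_j)+\frac1m\sum_j\lambda_jw_{\eta_j}(t_j). \tag{11}$$
Here
$$t_j-t=-d_j+O(a_j^2\langle t\rangle)=O(a_j\langle t\rangle).$$
So $\langle u\rangle\asymp\langle t\rangle$ for $u$ between $t$ and $t_j$. By (7), $|(\log g_\eta')'(u)|\le CD/\langle u\rangle$. Once $\delta D\le1$, it follows that $g_\eta'(u)\asymp g_\eta'(t)$ for these $u$.

In (11), replace every $\eta_j$ by $\eta$ and drop the terms $d_j/m$. By (5), (6) and (10), the total change is $O(\delta\langle t\rangle^{-2})=O(\delta Dg_\eta'(t))$. Next, Taylor's formula with (5) and (7) gives
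$$\lambda_j^2h_\eta'(t_j)=h_\eta'(t)-d_jh_\eta''(t)+O(a_j^2Dg_\eta'(t)),$$
$$\lambda_jw_\eta(t_j)=w_\eta(t)+O(a_jDg_\eta'(t)).$$
Sum these, using (9) and $\sum|e_j|a_j^2\le100\delta$. The main term is $w_\eta-h_\eta''$, which equals $g_\eta'$ by (4). Thus
$$|F_\alpha'-g_\eta'|\le C\delta D\,g_\eta'\quad\text{on }\mathbb R. \tag{12}$$
This proves the first assertion.

For the second, write $g$ and $\tilde g$ for $g_\eta$ at the levels $\alpha$ and $\alpha'$. Put $t_*=\frac12(z_\alpha+z_{\alpha'})\sqrt{1+\eta^2}$. Uniformly in $\eta$,
$$\tilde g\ge(1+c)g\ \text{ on }(-\infty,t_*],\qquad 1-g\ge(1+c)(1-\tilde g)\ \text{ on }[t_*,\infty).$$
Indeed, the Gaussian components satisfy these inequalities by log-concavity of $\Phi$. The components $G$ satisfy them by their explicit form, since $\kappa(\alpha')>\kappa(\alpha)$ and $t_*$ is bounded.

Integrating (12) from either end shows that $F_\alpha/g$ and $(1-F_\alpha)/(1-g)$ are $1+O(\delta D)$. The same holds at level $\alpha'$. Hence $F_\alpha\le F_{\alpha'}$ for small $\delta_0$. ∎

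To handle the remaining samples we introduce a floor, which is used only in the proof. Put
$$\tilde V=\max(V^2,1/4)^{1/2},\qquad \tilde\eta=\min\{1,(R/\tilde V)^\gamma\},$$
with $\tilde\eta=1$ if $R=0$. Define $\tilde V_j$ and $\tilde\eta_j$ in the same way from $V_j^2$ and $R_j$, and set
$$H_j=\tilde V_j^{-1}h_{\tilde\eta_j}(W_j/\tilde V_j).$$
Note that $H_j$ is a function of $(\xi_i)_{i\notin I_j}$ only.

**Lemma 6.3** *For every vector $\xi$, we have $|H_j|\le C$ and $|\sum_j\xi_jH_j|\le C(1+Q)$.*

**Proof.** Let $H=\tilde V^{-1}h_{\tilde\eta}(W/\tilde V)$. By (5), $H_j$, $H$ and $WH$ are bounded.

On $\mathbb R\times(0,2]$, the map $(x,y)\mapsto yh_\eta(xy)$ has partial derivatives $y^2h_\eta'(xy)$ and $w_\eta(xy)$. Both are bounded uniformly in $\eta$. Moreover $1/\tilde V$ and $\log\tilde V$ are Lipschitz functions of $V^2$. For nonexceptional $j$, (6) and (8) therefore give
$$|H_j-H|\le C\min(1,b_j+b_j^2)\le Cb_j .$$
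Hence
$$\Big|\sum_j\xi_jH_j\Big|\le|WH|+C\sum_j|\xi_j|b_j+C\max_j|\xi_j|\le C(1+Q),$$
by Cauchy-Schwarz and (8). ∎

### 6.4 Concentration of the batch sums

In this section the process is stationary.

**Lemma 6.4** *Under $\mathcal H_1(s)$ or $\mathcal H_2(s,p,M)$, for every $r\ge1$,*
$$P(|\Sigma_k|>x)\le C\{kx^{-s}+(k/x^2)^r\},\qquad k\ge1,\ x>0. \tag{13}$$
*Moreover $E|\Sigma_k|^q\le Ck^{q/2}$ for $2<q<s$, and $E\Sigma_k^2/k\to\sigma_f^2$. Under $\mathcal H_2$, all of this is uniform over the class.*

**Proof.** The moment bound follows from (13), which gives $P(|\Sigma_k|>y\sqrt k)\le Cy^{-s}$ for $y\ge1$.

Under $\mathcal H_2$, Davydov's inequality bounds the covariance at lag $k$ by $C\beta(k)^{1-2/p}\le Ck^{1-s}$. This is summable, which gives the uniform convergence of the variance. Then (13) is (T2), since $(a+1)p/(a+p)=s$.

Under $\mathcal H_1$, the sum $\Sigma_k$ consists of at most two incomplete blocks and a partial sum of at most $k$ i.i.d. centered block sums. The latter is bounded by (T1).

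For the incomplete blocks, extend the stationary split chain to all integer times. Let $\Gamma_i$ be the sum of $|\bar f|$ over the block containing time $i$. If an incomplete block contributes more than $y=x/3$ in absolute value, then
$$\sum_{i=1}^k|\bar f(X_i)|\,I\{\Gamma_i>y\}>y.$$
Let $\Gamma$ be the sum of $|\bar f|$ over $\mathcal B_1$. By the cycle formula, the left side has mean
$$k\,E[\Gamma;\Gamma>y]/E_A\tau_A\le Cky^{1-s}.$$
Markov's inequality completes the proof of (13). The variance converges by the central limit theorem and uniform integrability. ∎

From now on take
$$\xi_j=\frac{S_j-\ell\mu(f)}{\sigma_f\sqrt N},$$
and compute $V$, $R$, $W$ and $Q$ from this vector. Put $\varepsilon_n=n^{1-s/2}$ under $\mathcal H_1$ or $\mathcal H_2$. Under $\mathcal H_3$ put $\varepsilon_n=e^{-c\sqrt n}$, where $c$ may depend on the fixed thresholds below. Since $m\asymp\ell\asymp\sqrt n$, the hypotheses together with (T4) and (T5) give
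$$m\beta(\ell)\le C\varepsilon_n. \tag{14}$$

**Lemma 6.5** *For every fixed $x>0$ and all large $n$,*
$$mE[\xi_1^2;|\xi_1|>x]+E(Q-2)_++P(|Q-1|>x)+P(|V^2-1|>x)\le C\varepsilon_n .$$

**Proof.** Assume first $\mathcal H_1$ or $\mathcal H_2$. By (13) with $r=s$, for $u\ge x$,
$$mP(|\xi_1|>u)\le C(\varepsilon_nu^{-s}+m^{1-s}u^{-2s})\le C\varepsilon_nu^{-s}.$$
Integration bounds the first term. It follows that $P(\max_j|\xi_j|>x)\le C\varepsilon_n$.

For $i=0,1$, let $Q_i=\sum_{j=1}^{m-i}\xi_j\xi_{j+i}$, so that $Q_0=Q$. We claim that
$$E(|Q_i-EQ_i|-x)_+\le C\varepsilon_n. \tag{15}$$

Fix $2<q<\min(s,4)$, and choose $r\ge1$ with $m^{r(1-q/2)}\le C\varepsilon_n$. Then choose $y>0$ with $2y^2<c_rx/3$, where $c_r$ is the constant in (T1). Let $\bar\xi_j$ be $\xi_j$ clipped at $\pm y$. We have
$$|\xi_j\xi_k-\bar\xi_j\bar\xi_k|\le\xi_j^2I\{|\xi_j|>y\}+\xi_k^2I\{|\xi_k|>y\}.$$
So clipping changes $Q_i$ by $O(\varepsilon_n)$ in $L^1$.

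Split the clipped sum according to $j$ modulo 3. Within each class, (T3) replaces the terms by independent ones, at an $L^1$ cost of at most $2y^2m\beta(\ell)=O(\varepsilon_n)$. The centered independent terms are bounded by $2y^2$. Their variances add up to at most $mE\bar\xi_1^4\le Cm^{1-q/2}$. By (T1), their sum exceeds $u\ge x/3$ in absolute value with probability at most $C\varepsilon_nu^{-2r}$. Integrating over $u$ and adding the three classes proves (15).

The convergence of $E\Sigma_k^2/k$, used at $k=\ell$ and $k=2\ell$, gives $EQ_0\to1$ and $EQ_1\to0$. Since $x$ is arbitrary, (15) bounds $E(Q-2)_+$, $P(|Q-1|>x)$ and $P(|Q_1|>x)$ by $C\varepsilon_n$. Finally,
$$V^2=\frac m{m-3}\big(Q_0+2Q_1+2\xi_m\xi_1-3W^2/m\big),$$
and (13) with $k=N$ gives $P(W^2/m>x)\le C\varepsilon_n$. This proves the lemma in the polynomial cases.

Under $\mathcal H_3$ the covariances are summable, and (T5) gives
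$$P(|\xi_1|>u)\le2e^{-cmu^2},\qquad P(|W|>u)\le2e^{-cu^2}.$$
The same argument applies with Bernstein's inequality in place of (T1). The clipped products have subexponential norm $O(1/m)$, so each centered independent sum has tail at most $2\exp(-cm\min(u,u^2))$. ∎

### 6.5 Proof of Theorem 4.1

The algorithm discards at least $\ell$ initial observations. For a chain started from $\nu$, the law of the remaining ones is within $\|\nu\Pi^\ell-\mu\|=O(\varepsilon_n)$ of the stationary law. We may therefore assume stationarity. We may also assume that $n$ is large.

Let
$$\Omega_n=\{V^2\ge1/2,\ Q\le2,\ \max_j|\xi_j|\le\delta_0/3\}.$$
By Lemma 6.5,
$$E[1+Q;\Omega_n^c]\le3P(\Omega_n^c)+E(Q-2)_+\le C\varepsilon_n. \tag{16}$$

On $\Omega_n$ the hypotheses of Lemma 6.2 hold. So $F_\alpha$ is a continuous, strictly increasing distribution function, and every $V_j^2$ is at least $1/4$. With $T=W/V$, the event $\mu(f)<L_\alpha$ is then the event $Z_\alpha^*<T$. Moreover
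$$(e_j+T/m)\lambda_j=\xi_j/V_j,\qquad\lambda_j(T-d_j)=W_j/V_j .$$
Thus, on $\Omega_n$,
$$P(\mu(f)<L_\alpha\mid X)=F_\alpha(T)=\alpha+\sum_j\xi_jH_j .$$
By Lemma 6.3, it follows that
$$|P(\mu(f)<L_\alpha)-\alpha|\le\sum_j|E\xi_jH_j|+C\,E[1+Q;\Omega_n^c]. \tag{17}$$

The variable $H_j$ depends only on the batches up to $j-2$ and those from $j+2$ on. These two groups and batch $j$ are separated by at least $\ell$ steps. Their joint law is within $2\beta(\ell)$ of the product of the three marginals. The two outer groups are within $\beta(\ell)$ of being independent. So the law of $(\xi_j,H_j)$ is within $3\beta(\ell)$ of the product of its marginals.

Clip $\xi_j$ at $\pm1$, and use $E\xi_j=0$ and $|H_j|\le C$. This gives
$$|E\xi_jH_j|\le C\beta(\ell)+C\,E[\xi_1^2;|\xi_1|>1].$$
By (14), (16) and Lemma 6.5, the right side of (17) is $O(\varepsilon_n)$. This is the one-sided bound. Under $\mathcal H_2$, every constant and every threshold on $n$ was uniform over the class.

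For $\alpha<1/2$, choose $\delta_0$ for the pair of levels $(\alpha,1-\alpha)$. On $\Omega_n$ we have $F_\alpha\le F_{1-\alpha}$, hence $L_\alpha\le L_{1-\alpha}$, and both limits have continuous conditional laws. Subtracting the two one-sided probabilities gives the two-sided bound. Note also that $|T|\le\sqrt{mQ}/V\le2\sqrt m$ on $\Omega_n$, which justifies the clipping in Remark 4.1.

Finally, Lemma 6.5 shows that $V\to1$ and $\eta\to0$ in probability. On $\Omega_n$ the conditional density of $Z_\alpha^*$ is at most $2g_\eta'$. Hence $Z_\alpha^*-z_\alpha=O_P(\eta)$, and
$$L_\alpha=\hat\mu-z_\alpha\sigma_f/\sqrt n+o_P(n^{-1/2}).$$
At most $2\sqrt n$ observations were discarded. By the ergodic theorem, their centered sum is $o_P(\sqrt n)$ under the original initial law. This proves (3). ∎

### 6.6 Proof of Theorem 4.2

For $|\theta|\le1/2$, let $\nu_\theta$ be the law on $\{-1,1\}$ with mean $\theta$, and $P_\theta$ the law of an i.i.d. sample from it. These chains belong to the class.

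*Step 1: $L$ often falls just above the true mean.* Put $b_1=b+1$. Under $P_0$, the event
$$\Big\{|L|\le b/\sqrt n,\ \Big|\sum_iX_i\Big|\le2\sqrt n\Big\}$$
has probability at least $1/4$. On it, for $|\theta|\le b_1/\sqrt n$ and large $n$,
$$\frac{dP_\theta}{dP_0}=\prod_i(1+\theta X_i)\ge\exp\Big(\theta\sum_iX_i-n\theta^2\Big)\ge e^{-2b_1-b_1^2}.$$
For $0<\Delta\le n^{-1/2}$, Fubini's theorem gives
$$\int_{|\theta|\le b_1/\sqrt n}P_\theta(\theta<L\le\theta+\Delta)\,d\theta\ge\tfrac14e^{-2b_1-b_1^2}\Delta .$$
So there is $c_1=c_1(b)>0$ such that some $\theta$ in this range satisfies
$$P_\theta(\theta<L\le\theta+\Delta)\ge c_1\sqrt n\,\Delta. \tag{18}$$

*Step 2: a rare regeneration block moves the mean.* Let $K$ be the least integer such that $Kv\ge12\sqrt n/c_1$, where $v=K^{a/p}$. Put
$$\rho=(2K)^{-a-1},\qquad\Delta=\rho Kv/4.$$
Since $(Kv)^s=K^{a+1}$, we have $\rho\asymp n^{-s/2}$ and $\Delta=o(n^{-1/2})$. Choose $\theta$ as in (18).

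Define a chain as follows. From the atom $A=\{-1,1,(K,K)\}$ it moves to $(K,1)$ with probability $\rho$, and otherwise it draws its next state from $\nu_\theta$. From $(K,i)$ with $i<K$ it moves to $(K,i+1)$. From any other state it draws from $\nu_\theta$. Let $P'$ be its stationary law and $\mu'$ its invariant law.

We check that this chain belongs to the class. If $x=\pm1$ and $k\ge1$, or if $k\ge K$, then $X_k\notin\{-1,1\}$ requires a jump to $(K,1)$ during the last $K$ steps. Hence $\Pi^k(x,\cdot)\ge(1-\rho K)\nu_\theta$ in these cases, and also $\mu'\ge(1-\rho K)\nu_\theta$. It follows that
$$\beta(k)\le\min\{2\rho K,(\rho K)^{\lfloor k/K\rfloor}\}\le k^{-a},$$
using the first term for $k\le2K$ and the second for $k>2K$.

Next, $\|f\|_\infty=1$ if $p=\infty$, and otherwise $\mu'(|f|^p)\le1+\rho Kv^p\le2$. The block moment is at most $2^s+\rho(2Kv)^s\le2^{s+1}$. The blocks of length one alone give
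$$\sigma_f^2\ge\frac{(1-\rho)(1-\theta^2)}{1+\rho K}\ge\frac12$$
for large $n$.

The stationary mean of this chain is
$$\mu'(f)=\theta+\frac{\rho K(v-\theta)}{1-\rho+\rho K}\ge\theta+\Delta .$$

*Step 3: the two chains are hard to tell apart.* Under $P'$, the sample leaves $\{-1,1\}$ with probability at most $\rho(K+n)\le2\rho n$. Conditionally on not leaving, its law is $P_\theta$. By (18),
$$P_\theta(\theta<L)-P'(\mu'(f)<L)\ge c_1\sqrt n\,\Delta-2\rho n\ge\rho n .$$
One of these two probabilities therefore differs from $\alpha$ by at least $\rho n/2\ge cn^{1-s/2}$. ∎
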